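# Random Scaling for Distributed Contextual Bandits under Rare Exploration: A Critical Dimension and a Failure of Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yan and Liu construct random scaling confidence intervals for ε-greedy distributed stochastic gradient descent when the exploration rate has a positive limit. We ask how far exploration can be reduced. We consider two-armed linear models with a common isotropic context law and lazy symmetric networks that may grow with the horizon $T$. The exploration rate is $T^{-b}$, the learning rate is $T^{-\kappa}$ with $0<\kappa<1$, and a burn-in is discarded. If $0<b<\kappa$, the interval is asymptotically exact on every network. If $b>1$, a typical agent never explores after the first round, and the answer depends on geometry. On large $d$-dimensional tori, with $1<b<1+d/2$ and $\kappa>2(1+b)/(d+4)$, the statistic keeps its Brownian limit when $d\le4$. When $d\ge5$, its limit is a functional of a stable process of index $d/(d-2)$ and is not pivotal. For $b>1+d/2$, we give an example whose coverage tends to zero. On 3-regular graphs of large girth, for every $b>1$, every $\kappa$ and every critical value, there are Bernoulli instances on which all agents are consistent but the asymptotic coverage is arbitrarily small. Thus $b=1$ is the threshold for a guarantee that holds on all networks.

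**Key words.** Distributed contextual bandit, random scaling, rare exploration, stable limit, critical dimension

## 1 Introduction

In a distributed contextual bandit, several agents choose actions for their own users and learn a common reward model by averaging estimates with their neighbors. Exploration supplies information about inferior arms, and every exploratory pull has a cost. A network can share this cost, since an agent that never explores may still learn from the pulls of others. We study whether such an agent can also quantify its uncertainty.

Yan and Liu [19] propose ε-DSGDCB, which combines the ε-greedy policy, inverse probability weighting and distributed stochastic gradient descent (SGD). Their Theorem 3.1 states that each agent can studentize its averaged estimate by the random scaling method [10, 12], using only its own path. The theorem concerns a fixed network and an exploration rate with a positive limit, so each agent explores in a positive fraction of the rounds. For a single agent, Chen et al. [5] prove asymptotic normality of inverse probability weighted SGD, and Chang et al. [4] treat general bounded weights. Guo and Xu [7] allow decaying sampling probabilities, again for a single learner.

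The closest work on networks concerns distributed SGD without bandit feedback. Vogels et al. [17] quantify how averaging reduces gradient variance through an effective number of neighbors. Gürbüzbalaban et al. [8] obtain heavy tails and stable limits from multiplicative noise, with the network and learning rate fixed. Li et al. [13] write a local iterate as a linear filter of innovations and study its Gaussian approximation, on fixed and growing networks, through the largest filter weight. To our knowledge, no earlier work gives the limit law of a bandit inference procedure when the expected number of exploratory pulls per agent tends to zero.

We use the constant rates $\varepsilon=T^{-b}$ and $\gamma=T^{-\kappa}$ and discard a burn-in. These two departures from [19] remove the effects of time-varying rates and of the initial error. Under the assumptions of Section 2, we prove the following.

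- **The threshold for general networks is $b=1$.** The interval is asymptotically exact on every network if $0<b<\kappa<1$ (Theorem 3.1). For $b>1$, no $\kappa\in(0,1)$ and no critical value guarantee any positive coverage, even on 3-regular graphs of polynomial size where all agents are consistent (Theorem 4.1).

- **The critical dimension is four.** On large tori of dimension $d\le4$, with a suitable $\kappa$, the interval remains exact for every $b<1+d/2$. For $d\ge5$, $1<b<1+d/2$ and the same range of $\kappa$, the estimator has a stable limit of index $d/(d-2)$. The limit of the statistic then depends on the unknown reward distribution (Theorem 3.2). Better connectivity can therefore destroy pivotality.

- **The exponent $1+d/2$ cannot be increased.** Beyond it, coverage tends to zero in a two-armed example, for every $\kappa\in(0,1)$ (Theorem 4.2).

Three ingredients are borrowed. Our moment estimates follow the analysis of the heat equation with Lévy noise [1, 15]. Sums of a power-law field over Poisson points are classically stable, as in the Holtsmark law [3]. The effect of skewed stable limits on self-normalized sums goes back to [14]. Our main step is to reduce the adaptive algorithm to such a sum, even where the variance of its iterates explodes.

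Section 2 describes the model and states this reduction. Section 3 derives the limit laws, and Section 4 gives the examples in which coverage fails. The two technical lemmas are proved in the Appendix.

We write $|\cdot|$ for the Euclidean norm and $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$. Limits are taken as $T\to\infty$, and estimates are asserted for large $T$. The positive constants $C$ and $c_0$ may change from line to line. They do not depend on $T$ or on the number of agents.

## 2 Problem Setting and Algorithm

In round $t$, agent $i$ observes $x_{i,t}\in\mathbb R^p$, pulls $a_{i,t}\in\{1,2\}$ and receives
$$y_{i,t}=x_{i,t}^\top\beta^*_{[a_{i,t}]}+e_{i,t},$$
where $\beta^*=(\beta^*_{[1]},\beta^*_{[2]})\in\mathbb R^{2p}$. With squared loss and constant rates, the algorithm of [19] reads as follows.

**Algorithm 1** (ε-DSGDCB at agent $i$). Start from a fixed vector $\beta_0$ common to all agents. For $t=1,\dots,2T$:

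1. If $t=1$, pull a uniformly random arm. If $t\ge2$, call an arm greedy if it maximizes $x_{i,t}^\top\bar\beta_{i,t-1,[a]}$, with ties given to arm 1. Pull the greedy arm with probability $1-\varepsilon/2$ and the other arm otherwise. Let $\pi_{i,t}$ be the probability of the arm pulled.
2. Let block $a_{i,t}$ of $g_{i,t}$ be $x_{i,t}(x_{i,t}^\top\beta_{i,t-1,[a_{i,t}]}-y_{i,t})/\pi_{i,t}$, and let its other block be zero.
3. Set $\beta_{i,t}=\sum_jm_{ij}\beta_{j,t-1}-\gamma g_{i,t}$ and $\bar\beta_{i,t}=t^{-1}\sum_{s=1}^t\beta_{i,s}$.

The following assumptions hold throughout.

**Assumption 2.1.** *The pairs $(x_{i,t},e_{i,t})$ are independent copies of a fixed pair $(x,e)$ with independent components. Moreover,*
$$\mathbb Exx^\top=\mathbf I_p,\quad \mathbb E|x|^4<\infty,\quad \mathbb Ee=0,\quad \mathbb Ee^2<\infty,\quad \mathbb P(x^\top\beta^*_{[1]}=x^\top\beta^*_{[2]})=0.$$

**Assumption 2.2.** *The target is $w^\top\beta^*$ for a fixed $w$. With $a^\circ(x)$ the inferior arm at $x$, the variable $V=(x^\top w_{[a^\circ(x)]})\,e$ satisfies $\mathbb EV^2>0$.*

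**Assumption 2.3.** *The network is connected and locally finite, and it may depend on $T$. The matrix $\mathbf M=[m_{ij}]$ is symmetric and stochastic, with $m_{ii}\ge1/2$.*

**Assumption 2.4.** *The rates are $\varepsilon=T^{-b}$ and $\gamma=T^{-\kappa}$, where $b>0$ and $0<\kappa<1$.*

Assumption 2.2 says that exploratory pulls carry information about the target. The simulation model in [19, Section 4.1] satisfies Assumptions 2.1 and 2.2 for every $w\ne0$. The next example also satisfies them.

**Example 2.1.** Let $x\equiv1$ and $U\sim\mathrm{Bernoulli}(\vartheta)$ with $0<\vartheta<1$. Arm 1 pays $(2+U)/3$ and arm 2 pays $U/3$. With $w=(0,3)$, the target is $\vartheta$ and $V=U-\vartheta$.

Fix any agent and label it $0$. Put $\Delta_{i,t}=\beta_{i,t}-\beta^*$ and
$$\tilde\beta_i=\frac1T\sum_{s=T+1}^{2T}\beta_{i,s},\qquad S(t)=\sum_{s=T+1}^{T+t}w^\top\Delta_{0,s}.$$
For a function $h$ on $\{1,\dots,T\}$, define
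$$\|h\|_T^2=h(T)^2+\frac1T\sum_{t=1}^Th(t)^2,\qquad D(h)^2=\frac1T\sum_{t=1}^T\Big(h(t)-\frac tTh(T)\Big)^2.$$
Then $\|\cdot\|_T$ is a Hilbert norm, and $D$ is a seminorm with $D(h)\le2\|h\|_T$. The random scaling statistic of [19], computed from the last $T$ iterates, and its interval with critical value $c$ are
$$Q_T=\frac{S(T)}{D(S)},\qquad \mathcal I_T(c)=\Big[w^\top\tilde\beta_0-\frac{cD(S)}T,\ w^\top\tilde\beta_0+\frac{cD(S)}T\Big].$$
Note that $D(S)$ can be computed without knowing $\beta^*$. For a process $X$ on $[0,1]$, write
$$Q(X)=X(1)\Big[\int_0^1(X(r)-rX(1))^2\,dr\Big]^{-1/2}.$$
The pivot in [19] is $Q(W)$, with $W$ a Wiener process.

Let $\chi_{i,t}$ indicate a pull of the non-greedy arm, with $\chi_{i,1}=0$. Put
$$\eta=\varepsilon/2,\qquad B=T\eta.$$
For $t\ge2$, the triples $(\chi_{i,t},x_{i,t},e_{i,t})$ are i.i.d. with independent components, and $\mathbb E\chi_{i,t}=\eta$. So $B$ is the expected number of exploratory pulls per agent after the burn-in.

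Let $\mathbf P=\mathbf M-\gamma\mathbf I$. Then $0\le\mathbf P\le\mathbf M$ entrywise, and the rows of $\mathbf P$ sum to $1-\gamma$. The influence of agent $j$ on agent $0$ is
$$G(j)=\gamma\sum_{k\ge0}\mathbf P^k(0,j)=\gamma\sum_{k\ge0}(1+\gamma)^{-k-1}\mathbf M^k(0,j).\tag{2.1}$$
Both series expand $\gamma((1+\gamma)\mathbf I-\mathbf M)^{-1}$, and $\sum_jG(j)=1$. Finally, for $1<q\le2$, define
$$u_k=\sup_{i,j}\mathbf M^k(i,j),\qquad \varphi_q^q=\eta^{1-q}\gamma^q\sum_{k\ge0}(1-\gamma)^ku_k^{q-1}.$$
The sequence $u_k$ is nonincreasing.

**Lemma 2.1** (Solution Error). *If $\varphi_q\to0$ for some $q\in(1,2]$, then for all $i$ and $t$,*
$$\|\Delta_{i,t}\|_q\le(1-\gamma)^t|\beta_0-\beta^*|+C\varphi_q.$$
*In particular, all agents are consistent: $\sup_i\mathbb E|\tilde\beta_i-\beta^*|\to0$.*

*Proof.* See Section 5.2. □

**Lemma 2.2** (Reduction to Exploratory Pulls). *Suppose that a scale $\lambda=\lambda_T>0$ and a fixed $q\in(1,2]$ satisfy*

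- *(C1) $\lim_{L\to\infty}\limsup_{T}B\sum_j\min\{1,G(j)^2/(L\lambda)^2\}=0$,*
- *(C2) $\eta B\sum_jG(j)^2/\lambda^2\to0$,*
- *(C3) $\varphi_q\to0$ and $\varphi_q^q\,B\sum_j(G(j)/\lambda)^q\to0$.*

*Let $V_{j,s}$ be the copy of $V$ formed from $(x_{j,s},e_{j,s})$, and set*
$$Z(t)=\frac1\lambda\sum_{s=T+1}^{T+t}\sum_jG(j)\chi_{j,s}V_{j,s}.$$

*(i) We have $\|\eta S/\lambda-Z\|_T\to0$ in probability.*

*(ii) Let $f(y)=\mathbb Ee^{\mathrm iyV}-1$, and let $X$ be a nondegenerate Brownian motion or stable Lévy process. If*
$$B\sum_jf(\theta G(j)/\lambda)\to\log\mathbb Ee^{\mathrm i\theta X(1)}\quad\text{for all }\theta\in\mathbb R,\tag{2.2}$$
*then $(B/\lambda)\,w^\top(\tilde\beta_0-\beta^*)\xrightarrow{d}X(1)$ and $Q_T\xrightarrow{d}Q(X)$.*

*Proof.* See Section 5.3. □

Since $\mathbb EV=0$, we have $|f(y)|\le C\min\{1,y^2\}$ and $f(y)\sim-y^2\mathbb EV^2/2$ as $y\to0$.

## 3 Statistical Inference

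### 3.1 Arbitrary Networks

When each agent explores many times, the geometry of the network does not affect the limit.

**Theorem 3.1.** *Under Assumptions 2.1–2.4, if $b<\kappa$, then $Q_T\xrightarrow{d}Q(W)$.*

*Proof.* Take $q=2$ and $\lambda^2=B\sum_jG(j)^2$. The sum in (C1) is at most $L^{-2}$, and the quantity in (C2) equals $\eta$. Condition (C3) follows from $\varphi_2^2\le\gamma/\eta\to0$. Since $\sup_jG(j)/\lambda\le B^{-1/2}\to0$, the left side of (2.2) tends to $-\theta^2\mathbb EV^2/2$. □

### 3.2 Tori and the Critical Dimension

By a *large $d$-dimensional torus* we mean a nearest-neighbor torus of side at least $4T+3$, with $m_{ii}=1/2$ and weight $1/(4d)$ on each edge. Information travels one edge per round, so the path of agent $0$ up to time $2T$ has the same law as on $\mathbb Z^d$. The proofs are therefore carried out on $\mathbb Z^d$.

**Theorem 3.2.** *Under Assumptions 2.1–2.4, let the network be a large $d$-dimensional torus, and suppose that*
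$$1\le b<1+\frac d2,\qquad \frac{2(1+b)}{d+4}<\kappa<1.\tag{3.1}$$
*Then all agents are consistent, and the following hold.*

*(i) If $d\le4$, then $Q_T\xrightarrow{d}Q(W)$.*

*(ii) If $d\ge5$ and $b>1$, then*
$$\gamma^{-1}B^{2/d}\,w^\top(\tilde\beta_0-\beta^*)\xrightarrow{d}X(1),\qquad Q_T\xrightarrow{d}Q(X),$$
*where $X$ is a nondegenerate mean-zero stable Lévy process with index and skewness*
$$\alpha=\frac d{d-2},\qquad \varsigma=\frac{\mathbb EV_+^\alpha-\mathbb EV_-^\alpha}{\mathbb E|V|^\alpha}.$$

The range of $\kappa$ in (3.1) is nonempty for every $b<1+d/2$.

*Proof.* Put
$$N=B\gamma^{-d/2},\qquad \delta=\gamma^{1+d/2}/\eta.$$
By (3.1), $\delta N^{1/2}=\sqrt2\,T^{(1+b)/2-\kappa(d+4)/4}$ decays as a power of $T$. Since $\delta N=\gamma T$, the number $N$ grows as a power of $T$, and $\delta\to0$.

**Step 1: estimates for the influences.** Summing the lower bound of Lemma 5.2 over $(1+|j|)^2\le k\le2(1+|j|)^2$ in (2.1) gives
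$$G(j)\ge c_0\gamma(1+|j|)^{2-d}\quad\text{if }1+|j|\le\gamma^{-1/2}.\tag{3.2}$$
The other parts of that lemma give
$$G(j)\le C\gamma^{d/2}\log T\ \ (d\le2),\qquad G(j)\le C\gamma(1+|j|)^{2-d}\ \ (d\ge3).\tag{3.3}$$
By symmetry of $\mathbf M$,
$$\sum_jG(j)^2=\gamma^2\sum_{k\ge0}\frac{(k+1)\mathbf M^k(0,0)}{(1+\gamma)^{k+2}}\le\begin{cases}C\gamma^{d/2}\log T,&d\le4,\\ C\gamma^2,&d\ge5.\end{cases}\tag{3.4}$$
Let $1<q<q_*:=\min\{2,1+2/d\}$. We have $\sum_j\mathbf M^k(0,j)^q\le u_k^{q-1}\le C(k+1)^{-(q-1)d/2}$, where $(q-1)d/2<1$. Jensen's inequality in (2.1) and the definition of $\varphi_q$ then yield
$$\sum_jG(j)^q\le C\gamma^{(q-1)d/2},\qquad \varphi_q^q\le C\delta^{q-1}.\tag{3.5}$$
Consistency follows from Lemma 2.1.

**Step 2: condition (C3).** The scales chosen below satisfy
$$\lambda\ge c_0BN^{-\nu},\qquad \nu=\min\{1/2,2/d\}.\tag{3.6}$$
Given (3.6), estimate (3.5) implies
$$\varphi_q^qB\sum_j(G(j)/\lambda)^q\le C(\delta N^{1/2})^{q-1}N^{\nu q-3(q-1)/2}.$$
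At $q=q_*$, the last exponent equals $-1/2$ for $d\le2$, $-1/6$ for $d=3$, and $(4-d)/d^2$ for $d\ge4$. It is never positive, and $\delta N^{1/2}$ decays as a power of $T$. Hence (C3) holds for $q$ close enough to $q_*$.

**Step 3: the case $d\le4$.** We set aside a neighborhood of agent $0$ in which exploration is unlikely. Let
$$\omega=\log\log T,\quad R=B^{-1/d}/\omega,\quad J=\{j:1+|j|\ge R\},\quad \lambda^2=B\sum_{j\in J}G(j)^2.$$
Then $B\,\#J^c\le(2/\omega)^d\to0$. The ratio $\gamma^{-1/2}/\max\{R,1\}$ exceeds a positive power of $T$, because $R\gamma^{1/2}=N^{-1/d}/\omega$. Summing the square of (3.2) therefore gives
$$\lambda^2\ge c_0\gamma^dN\ \ (d\le3),\qquad \lambda^2\ge c_0\gamma^4N\log T\ \ (d=4).\tag{3.7}$$
Since $\gamma^dN=B^2/N=B\gamma^{d/2}$, this proves (3.6). With (3.4), it also bounds the quantity in (C2) by $C\eta\log T$. The sum in (C1) is at most $B\,\#J^c+L^{-2}$.

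By (3.3) and (3.7),
$$\sup_{j\in J}\frac{G(j)}\lambda\le\begin{cases}CN^{-1/2}\log T,&d\le2,\\ C\omega N^{-1/6},&d=3,\\ C\omega^2(\log T)^{-1/2},&d=4.\end{cases}$$
Each bound tends to zero. Thus the terms of (2.2) with $j\in J$ sum to $-\theta^2\mathbb EV^2/2+o(1)$, while the others contribute at most $2B\,\#J^c$ in modulus. Lemma 2.2 proves (i).

**Step 4: the case $d\ge5$ and $b>1$.** Let $r=B^{-1/d}$. Then $r\to\infty$ and $\gamma r^2=N^{-2/d}\to0$. Take
$$\lambda=\gamma r^{2-d}=BN^{-2/d},$$
which satisfies (3.6). Since $\lambda\ge\gamma B$, estimate (3.4) bounds the quantity in (C2) by $C/T$.

For $z\in\mathbb R^d\setminus\{0\}$, put
$$F_T(z)=\frac{G(\lfloor rz\rfloor)}\lambda=r^{d-2}\sum_{k\ge0}(1+\gamma)^{-k-1}\mathbf M^k(0,\lfloor rz\rfloor).$$
For fixed $L$, the discount factor tends to one uniformly over $k\le Lr^2$. The terms with $k>Lr^2$ contribute at most $CL^{1-d/2}$, with or without this factor. Lemma 5.2 thus gives $F_T(z)\to c_d|z|^{2-d}$. Also, $F_T(z)\le C|z|^{2-d}$ by (3.3).

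Since $B=r^{-d}$, each sum $B\sum_j\psi(G(j)/\lambda)$ equals $\int\psi(F_T(z))\,dz$. The function $\min\{1,|z|^{4-2d}\}$ is integrable because $d>4$. Dominated convergence proves (C1) and shows that the left side of (2.2) tends to
$$\int_{\mathbb R^d}f(\theta c_d|z|^{2-d})\,dz=C_d\int_0^\infty\mathbb E\big(e^{\mathrm i\theta yV}-1-\mathrm i\theta yV\big)\frac{dy}{y^{1+\alpha}},$$
with $C_d>0$. Substitute $v=yV$. The result is the exponent of a mean-zero Lévy process with no Gaussian part and with Lévy density $C_d\mathbb E[V_\pm^\alpha]\,|v|^{-1-\alpha}$ on $\{\pm v>0\}$. This is the process in (ii), and $B/\lambda=\gamma^{-1}B^{2/d}$. □

The limit in (ii) is not pivotal. By the positivity formula for stable laws [18, Section 2.6],
$$\mathbb P(Q(X)>0)=\frac12+\frac1{\pi\alpha}\arctan\Big(\varsigma\tan\frac{\pi\alpha}2\Big).$$
In Example 2.1, $\varsigma=(1-v)/(1+v)$ with $v=(\vartheta/(1-\vartheta))^{\alpha-1}$. The limit law therefore changes with $\vartheta$, and it differs from that of $Q(W)$ whenever $\vartheta\ne1/2$.

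There is no shortage of data in either case: about $N\to\infty$ exploratory pulls occur within distance $\gamma^{-1/2}$ of the agent. The difference is that $\sum_{j\ne0}|j|^{4-2d}$ converges for $d\ge5$, so the few nearest pulls keep a fixed share of the error.

For $d=3,4$, part (i) includes cases where the mean square error explodes. Take $x=\pm1$ with equal probabilities, standard normal noise and $b>2$. From round 2 on, each arm is almost surely non-greedy for exactly one value of $x$. The conditional variance of one update gives
$$\mathbb E|\Delta_{i,t}|^2\ge\gamma^2(\varepsilon^{-1}-1)\big(1+\mathbb E|\Delta_{i,t-1}|^2\big),$$
and $\gamma^2/\varepsilon\to\infty$. The interval is nevertheless asymptotically exact.

## 4 Failure of Coverage

### 4.1 Networks of Degree Three

The next theorem shows that Theorem 3.1 cannot be extended to any $b>1$, even with a larger critical value.

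**Theorem 4.1.** *Fix $b>1$ and $\kappa\in(0,1)$. There is a constant $A$ with the following property. Let the networks be connected 3-regular graphs of girth at least $A\log T$, with $m_{ii}=1/2$ and edge weights $1/6$. In Example 2.1 with fixed $\vartheta\le1/2$, all agents are consistent, but for every $c>0$,*
$$\limsup_{T\to\infty}\mathbb P\big(\vartheta\in\mathcal I_T(c)\big)\le\frac{18+12c^2}{\lfloor\log_2(1/\vartheta)\rfloor}.$$

Such graphs exist with a number of vertices polynomial in $T$ [6].

*Proof.* In this proof, $|j|$ denotes graph distance from agent $0$.

**Step 1: comparison with the tree.** Put $k_0=\lfloor\text{girth}/2\rfloor-1$. Walks of at most $k_0$ steps behave as on the 3-regular tree. There, $\mathbf M$ has $\ell^2$ norm $\rho=1/2+\sqrt2/3<1$ [9]. Hence $u_k\le\rho^{\min\{k,k_0\}}$.

Set $q=1+\kappa/(2b)$, and choose $A$ so that $\rho^{k_0(1-1/q)}\le T^{-b-1}$. The definition of $\varphi_q$ and Minkowski's inequality in (2.1) give
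$$\varphi_q^q\le C\eta^{1-q}\gamma^q,\qquad \Big(\sum_jG(j)^2\Big)^{1/2}\le\Big(\sum_jG(j)^q\Big)^{1/q}\le C\gamma.\tag{4.1}$$

On the tree, the bounded solution of $((1+\gamma)\mathbf I-\mathbf M)G^\circ=\gamma\mathbf 1_{\{0\}}$ is
$$G^\circ(j)=\frac{\gamma\,\tau^{|j|}}{\gamma+(1-\tau)/2},$$
where $\tau=1/2-O(\gamma)\le1/2$ is the smaller root of $2\tau^2-(3+6\gamma)\tau+1=0$. Thus $G^\circ(j)\le4\gamma2^{-|j|}$, and the ratio of the two sides tends to one uniformly for $|j|=O(\log T)$. The sphere of radius $k\ge1$ has $3\cdot2^{k-1}$ vertices.

The terms of (2.1) with $k\le k_0$ agree on the graph and the tree. On either one, the remaining terms have total $\ell^2$ norm at most $\rho^{k_0/2}\le T^{-b-1}=o(\gamma B)$. If $B2^k$ stays between two positive constants, then $1\le k\le k_0$, and these estimates give
$$\#\{|j|\le k\}\le3\cdot2^k,\qquad \sum_{|j|=k}G(j)\ge5\gamma,\qquad \sum_{|j|>k}G(j)^2\le25\gamma^22^{-k}.\tag{4.2}$$

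**Step 2: the reduction applies.** Take $\lambda=\gamma B$. Choosing $k$ with $1/(2L)<B2^k\le1/L$ in (4.2) bounds the sum in (C1) by $53/L$. By (4.1), the quantity in (C2) is at most $C/T$. Both $\varphi_q^q$ and the product in (C3) are at most
$$C\gamma^q(\eta B)^{1-q}\le CT^{-\kappa q+(2b-1)(q-1)}\to0.$$
Lemma 2.1 gives consistency, and Lemma 2.2(i) applies.

**Step 3: a drift that the denominator misses.** Put $\ell=\lfloor\log_2(1/\vartheta)\rfloor$. Choose $k$ with $1/(2\ell)<B2^k\le1/\ell$, and let $k'=k+\ell$. Then $1/(4\ell)<\vartheta B2^{k'}\le1/\ell$.

Let $\mathcal E$ be the event that, in rounds $T+1,\dots,2T$, both of the following hold:

- no agent with $|j|\le k$ explores;
- no exploratory pull with $|j|\le k'$ has $U=1$.

A union bound gives $\mathbb P(\mathcal E^c)\le6/\ell$. On $\mathcal E$,
$$\frac{Z(t)}\vartheta=-\mu\frac tT+Y(t),\qquad \mu=\frac B\lambda\sum_{k<|j|\le k'}G(j)\ge5\ell,$$
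where
$$Y(t)=\frac1\lambda\sum_{s=T+1}^{T+t}\Big[\frac1\vartheta\sum_{|j|>k'}G(j)\chi_{j,s}V_{j,s}-\sum_{k<|j|\le k'}G(j)(\chi_{j,s}-\eta)\Big].$$
Unconditionally, $Y$ is a mean-zero random walk. By (4.2),
$$\mathbb EY(T)^2\le\frac{25}{\vartheta B2^{k'}}+\frac{25}{B2^k}\le150\ell,\qquad \mathbb ED(Y)^2\le\tfrac14\mathbb EY(T)^2.$$

Coverage means $|S(T)|\le cD(S)$, and $D$ vanishes on linear functions. By Lemma 2.2(i), coverage on $\mathcal E$ therefore requires
$$5\ell\le|Y(T)|+cD(Y)+o_{\mathbb P}(1).$$
The Cauchy–Schwarz and Markov inequalities give
$$\mathbb P\big(|Y(T)|+cD(Y)\ge4\ell\big)\le\frac{(1+c^2)\cdot\frac54\cdot150\ell}{16\ell^2}\le\frac{12(1+c^2)}\ell.$$
Adding $\mathbb P(\mathcal E^c)$ proves the theorem. □

The instance is fixed before $T\to\infty$, so a longer run does not remove the failure. The constants are not optimized, and the bound is informative only for very small $\vartheta$.

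### 4.2 Tori beyond the Exponent $1+d/2$

**Theorem 4.2.** *Consider Example 2.1 on a large $d$-dimensional torus, with $\beta_0=(1,0)$. If $b>1+d/2$ and $\kappa\in(0,1)$, then $\max_{t\le2T}|w^\top\beta_{0,t}|\to0$ in probability. Consequently, $\mathbb P(\vartheta\in\mathcal I_T(c))\to0$ for every $c>0$.*

*Proof.* We must rule out that distant pulls, amplified by their weights, reach agent $0$ or change the greedy arm near it.

Let $H_{i,t}$ be the maximum-norm distance from $\beta_{i,t}$ to the box $[2/3,1]\times[0,1/3]$. If $\chi_{i,t}=0$, then $\gamma/\pi_{i,t}\le2\gamma\le m_{ii}$. Each updated coordinate is then a convex combination of old coordinates and possibly a reward of that arm. If $\chi_{i,t}=1$, the gradient step has size at most $(1+H_{i,t-1})/\eta$. Hence
$$H_{i,t}\le\sum_jm_{ij}H_{j,t-1}+\frac{\chi_{i,t}}\eta(1+H_{i,t-1}),\qquad H_{i,0}=0.\tag{4.3}$$

Choose $q\in(0,1)$ with $b(1-q)>1+d/2$. For $k\le2T$, Hoeffding's inequality gives $\mathbf M^k(0,j)\le e^{-|j|_\infty^2/(4T)}$, so $\sum_j\mathbf M^k(0,j)^q\le CT^{d/2}$. Iterating (4.3) and using subadditivity of $y\mapsto y^q$, we obtain
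$$\mathbb EH_{i,t}^q\le C\eta^{1-q}T^{1+d/2}\Big(1+\sup_{j,\,s<t}\mathbb EH_{j,s}^q\Big).$$
The prefactor tends to zero, so induction gives $\mathbb EH_{i,t}^q\le1$.

Let $R=\lceil\sqrt T\log T\rceil$ and $\Lambda=T^{(d+2)/q}$. Consider the pairs $(j,t)$ with $|j|_\infty\le2R+1$ and $t\le2T$. Outside an event of probability at most $CTR^d(\eta+\Lambda^{-q})\to0$, all of them have $\chi_{j,t}=0$ and $H_{j,t}\le\Lambda$. We work on this good event.

By Hoeffding's maximal inequality, the walk with matrix $\mathbf M$ moves farther than $R$ in maximum norm within $2T$ steps with probability at most $\sigma=2d\,e^{-R^2/(4T)}$. Note that $\Lambda\sigma\to0$. Start from $|j|_\infty\le R$ and iterate (4.3) along the walk, stopping at time zero or at distance $2R+1$ from the origin. This gives $H_{j,t}\le\Lambda\sigma$.

The running averages of these agents are therefore within $o(1)$ of the box. Arm 1 is greedy for all of them, and none pulls arm 2 after round 1. Their second coordinates evolve by averaging alone, from values in $[0,2\gamma/3]$ at time 1. Stopping the walk from $0$ at time 1 or at distance $R+1$ yields
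$$\max_{t\le2T}|\beta_{0,t,[2]}|\le2\gamma/3+(1+\Lambda)\sigma\to0.$$
The center and the width of $\mathcal I_T(c)$ both tend to zero, whereas $\vartheta>0$. □

We have not treated the boundary $b=1+d/2$, the boundary $b=1$ outside Theorem 3.2(i), or values of $\kappa$ below the range in (3.1). The regret bound and the value intervals of [19] are also outside the scope of this paper.

## 5 Appendix

### 5.1 Useful Results

**Lemma 5.1** ([2]). *Let $1<q\le2$, and let $d_k$ be martingale differences in a Hilbert space. Then*
$$\mathbb E\Big\|\sum_kd_k\Big\|^q\le C_q\,\mathbb E\Big(\sum_k\|d_k\|^2\Big)^{q/2}\le C_q\sum_k\mathbb E\|d_k\|^q,$$
*where $C_q$ depends only on $q$.*

Let $\mathcal F_t$ be generated by all observations up to round $t$. Given $\mathcal F_{t-1}$, the agents' observations in round $t$ are independent. We may thus apply Lemma 5.1 to sums over rounds and agents, ordered first by round. Infinite sums over agents are limits of finite ones.

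**Lemma 5.2** ([11, Theorems 2.1.1 and 4.3.1]). *For the lazy simple random walk on $\mathbb Z^d$, we have $\mathbf M^k(0,j)\le C(k+1)^{-d/2}$ for all $k$ and $j$, and $\mathbf M^k(0,j)\ge c_0k^{-d/2}$ for $k\ge(1+|j|)^2$. If $d\ge3$, there is $c_d>0$ such that $\sum_k\mathbf M^k(0,j)\sim c_d|j|^{2-d}$ as $|j|\to\infty$.*

**Lemma 5.3** ([16]). *For each $T$, let $Z_T$ be a random walk with i.i.d. increments. If $Z_T(T)\xrightarrow{d}X(1)$ for a Lévy process $X$, then $Z_T(\lfloor T\,\cdot\rfloor)$ converges weakly to $X$ in the $J_1$ topology on $[0,1]$.*

### 5.2 Proof of Lemma 2.1

*Proof.* Inverse probability weighting and $\mathbb Exx^\top=\mathbf I_p$ give $\mathbb E[g_{j,s}\mid\mathcal F_{s-1}]=\Delta_{j,s-1}$. With $\xi_{j,s}=\Delta_{j,s-1}-g_{j,s}$, the recursion becomes
$$\Delta_{i,t}=(1-\gamma)^t(\beta_0-\beta^*)+\gamma\sum_{s=1}^t\sum_j\mathbf P^{t-s}(i,j)\,\xi_{j,s}.\tag{5.1}$$
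An arm of probability $\pi\ge\eta$ contributes the factor $\pi\cdot\pi^{-q}\le\eta^{1-q}$ to the $q$-th moment of the gradient. Therefore
$$\mathbb E\big[|\xi_{j,s}|^q\mid\mathcal F_{s-1}\big]\le C\eta^{1-q}(1+|\Delta_{j,s-1}|)^q.$$
Also, $\sum_j\mathbf P^k(i,j)^q\le(1-\gamma)^ku_k^{q-1}$. By Lemma 5.1, the random term of (5.1) has $L^q$ norm at most
$$C\varphi_q\Big(1+\sup_{j,\,s<t}\|\Delta_{j,s}\|_q\Big).$$
Once $C\varphi_q\le1/2$, induction on $t$ gives $1+\|\Delta_{i,t}\|_q\le2(1+|\beta_0-\beta^*|)$. Substituting this bound proves the lemma. □

### 5.3 Proof of Lemma 2.2

*Proof.* Put $s_0=\lfloor T/2\rfloor$ and $m=\lceil\gamma^{-1}\log^2T\rceil=o(T)$. Both $(1-\gamma)^{s_0}$ and $(1-\gamma)^m$ decay faster than any power of $T$. Since $G(0)\ge\gamma$, condition (C2) shows that $1/\lambda$ grows at most polynomially. Since $\varphi_q\ge\gamma$, Lemma 2.1 gives, uniformly in $j$ and $s\ge s_0$,
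$$\|\Delta_{j,s}\|_q\le C\varphi_q,\qquad \mathbb E|\bar\beta_{j,s}-\beta^*|\le\frac C{\gamma T}+C\varphi_q\to0.\tag{5.2}$$

Let $\hat a_{j,s}$ be the non-greedy arm. If it differs from $a^\circ(x_{j,s})$, then
$$|x_{j,s}^\top(\beta^*_{[1]}-\beta^*_{[2]})|\le2|x_{j,s}|\,|\bar\beta_{j,s-1}-\beta^*|.$$
The context is independent of the past, and ties have probability zero. Hence (5.2) and dominated convergence give
$$\sup_{j,\,s>s_0}\mathbb E\big[|x_{j,s}|^2\,\mathbf 1\{\hat a_{j,s}\ne a^\circ(x_{j,s})\}\big]\to0.\tag{5.3}$$

Write $w^\top\xi_{j,s}=\zeta'_{j,s}+\zeta_{j,s}$. Omitting the indices $(j,s)$ on $x,a,e,\pi$, the two parts are
$$\zeta'_{j,s}=w^\top\Delta_{j,s-1}-\frac{(x^\top w_{[a]})(x^\top\Delta_{j,s-1,[a]})}\pi,\qquad \zeta_{j,s}=\frac{(x^\top w_{[a]})\,e}\pi.$$
Both have conditional mean zero. Define the following functions of $t\in\{1,\dots,T\}$:
$$\mathbf 1_s(t)=\mathbf 1\{T<s\le T+t\},\qquad h_{j,s}=\gamma\sum_{k\ge0}\mathbf P^k(0,j)\,\mathbf 1_{s+k}.$$
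Let $h^{(m)}_{j,s}$ be the same series restricted to $k\le m$. Then $0\le h^{(m)}_{j,s}\le h_{j,s}\le G(j)$.

Restarting (5.1) at time $s_0$ gives $\eta S/\lambda-Z=I^{(0)}+\dots+I^{(4)}$. Here $I^{(0)}$ is the contribution of the state at time $s_0$, and
$$\begin{aligned}
I^{(1)}&=\frac\eta\lambda\sum h_{j,s}\zeta'_{j,s},&
I^{(2)}&=\frac\eta\lambda\sum h_{j,s}(1-\chi_{j,s})\zeta_{j,s},\\
I^{(3)}&=\frac\eta\lambda\sum(h_{j,s}-h^{(m)}_{j,s})\chi_{j,s}\zeta_{j,s},\quad&
I^{(4)}&=\frac1\lambda\sum\chi_{j,s}\big(h^{(m)}_{j,s}\eta\zeta_{j,s}-G(j)\mathbf 1_sV_{j,s}\big).
\end{aligned}$$
The sums run over all $j$ and $s_0<s\le2T$.

The triangle inequality gives
$$\mathbb E\|I^{(0)}\|_T\le CB(1-\gamma)^{s_0}/\lambda\to0,\qquad \mathbb E\|I^{(3)}\|_T\le CB(1-\gamma)^m/\lambda\to0.$$
By (5.2), $\mathbb E|\zeta'_{j,s}|^q\le C\eta^{1-q}\varphi_q^q$. Lemma 5.1 and (C3) then give
$$\mathbb E\|I^{(1)}\|_T^q\le C\varphi_q^qB\sum_j(G(j)/\lambda)^q\to0.$$
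The terms of $I^{(2)}$ are orthogonal, and $\pi\ge1/2$ in each nonzero term. By (C2),
$$\mathbb E\|I^{(2)}\|_T^2\le C\eta B\sum_jG(j)^2/\lambda^2\to0.$$

It remains to bound $I^{(4)}$. Put $c_s=\max_{0\le k\le m}\|\mathbf 1_{s+k}-\mathbf 1_s\|_T$, so that $c_s^2\le2$. If $s$ lies outside $(T-m,T]\cup(2T-m,2T]$, the two indicators agree at $t=T$ and differ at no more than $m$ values of $t$. In that case $c_s^2\le m/T$. Hence $\sum_sc_s^2\le6m=o(T)$.

Each term of $I^{(4)}$ has the form $(G(j)/\lambda)\,\chi_{j,s}e_{j,s}Y_{j,s}$, where $Y_{j,s}$ depends only on $\mathcal F_{s-1}$ and $x_{j,s}$, and
$$\|Y_{j,s}\|_T\le C|x_{j,s}|\Big(c_s+(1-\gamma)^m+\mathbf 1\{\hat a_{j,s}\ne a^\circ(x_{j,s})\}\Big).$$
By (5.3), $\sum_s\mathbb E\|Y_{j,s}\|_T^2=o(T)$ uniformly in $j$.

Denote the sum in (C1), including the factor $B$, by $\Psi_T(L)$. The probability that some agent with $G(j)>L\lambda$ explores by time $2T$ is at most $2\Psi_T(L)$. By orthogonality, the contribution of the other agents to $I^{(4)}$ has second moment at most
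$$o(1)\,B\sum_{G(j)\le L\lambda}G(j)^2/\lambda^2\le o(1)\,L^2\Psi_T(L).$$
Let $T\to\infty$ and then $L\to\infty$. By (C1), $\|I^{(4)}\|_T\to0$ in probability. This proves (i).

For (ii), the process $Z$ has i.i.d. increments, and
$$\mathbb Ee^{\mathrm i\theta Z(T)}=\prod_j\big(1+\eta f(\theta G(j)/\lambda)\big)^T.$$
Condition (C1) gives $B\sum_j|f(\theta G(j)/\lambda)|=O(1)$. The product therefore equals $\exp\{B\sum_jf(\theta G(j)/\lambda)+O(\eta)\}$, and (2.2) yields $Z(T)\xrightarrow{d}X(1)$.

Convergence in $J_1$ implies convergence of the endpoint and convergence in $L^2[0,1]$. By Lemma 5.3,
$$\big(Z(T),D(Z)^2\big)\xrightarrow{d}\Big(X(1),\int_0^1(X(r)-rX(1))^2\,dr\Big).$$
By (i), the same limit holds with $\eta S/\lambda$ in place of $Z$. The second coordinate of the limit is almost surely positive, and $Q_T$ is unchanged when $S$ is multiplied by a positive constant. The continuous mapping theorem now gives (ii). □
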